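# Lower bounds for blackbox optimization of unimodal functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coordinate ascent finds a $\tau$-approximate coordinate-wise optimum of a 1-Lipschitz function that is unimodal along each of $d$ axes from $\tilde O(d\tau^{-4})$ noisy samples. We show that no algorithm can lower the exponent 4 uniformly in the dimension. For small $\tau$, every fixed dimension $d\ge 9$ requires $\Omega(\tau^{-4+8/(d+3)})$ samples, and a dimension logarithmic in $1/\tau$ requires $\tilde\Omega(\tau^{-4})$. We prove analogous bounds for smooth functions, where the limiting exponent is $7/2$.

## 1 LIMITS OF BLACK-BOX OPTIMIZATION

We study how many samples are needed to solve, in a local sense, the problem

$$\max_{x\in[0,1]^d}F(x),\qquad F(x)=\mathbb E_z[f(x,z)]\in[0,1].$$

An algorithm chooses points adaptively and sees one independent noisy value at each. The objective is unimodal along every axis-parallel line. The goal is a point at which no change of a single coordinate gains more than $\tau$.

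Cutkosky et al. [2023] proposed this problem as a model of hyperparameter tuning. For $L$-Lipschitz objectives, their method uses $\tilde O(L\tau^{-3})$ samples in one dimension and $\tilde O(dL\tau^{-4})$ in $d$ dimensions. With a budget of $B$ samples, the error thus worsens from $B^{-1/3}$ to $B^{-1/4}$. The extra factor $1/\tau$ counts the steps of coordinate ascent, each of which starts its line searches afresh. Their first open question is whether this extension to higher dimensions can be improved by treating the coordinates jointly.

A joint method could reuse samples, move many coordinates at once, or jump ahead of the ascent. The only earlier lower bound we know for the problem is the one-dimensional one, of order $L\tau^{-3}$, which leaves room to remove the whole factor $1/\tau$. We show that almost all of that factor is necessary.

Our contributions are as follows. The sample bounds hold for all randomized adaptive algorithms and all sufficiently small $\tau$.

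- In Section 3, we build unimodal functions that contain a long hidden chain of plateaus and have no approximate local optimum off the last plateau (Theorem 1).
- In Section 4, we show that each fixed $d\ge9$ requires $\Omega(\tau^{-4+8/(d+3)})$ samples for 1-Lipschitz functions and $\Omega(\tau^{-7/2+14/(d+9)})$ for 1-smooth functions (Theorem 2). The optimal exponents are therefore $4-\Theta(1/d)$ and $7/2-\Theta(1/d)$.
- We also identify two regimes in which coordinate ascent is minimax optimal up to logarithms. The first is $d\approx6\log_2(1/\tau)$ with $1\le L\le1/\tau$ (Theorem 3). The second has fixed dimension and a large Lipschitz constant, for example $d=12$ and $L\ge1/\tau$ (Theorem 4).

## 2 DEFINITIONS AND SETTING

A *line* always means an axis-parallel line, restricted to the domain. The next two definitions are those of Cutkosky et al. [2023].

**Definition 1** (Unimodality). *A function on a line* peaks *at a point if it is nondecreasing before that point and nonincreasing after it. A function on a box is* unimodal *if it peaks somewhere on every line.*

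**Definition 2.** *Let $\operatorname{gain}(F,x)$ be the supremum of $F(x')-F(x)$ over points $x'$ that differ from $x$ in at most one coordinate. We call $x$ a* $\tau$-approximate local optimum *if $\operatorname{gain}(F,x)\le\tau$.*

Let $\mathcal F_1(d,L)$ be the class of unimodal $L$-Lipschitz functions $[0,1]^d\to[0,1]$. Let $\mathcal F_2(d,L)$ be the corresponding class with $L$-Lipschitz gradient. We use the Euclidean norm, but our derivative bounds are strong enough for any $\ell_p$ norm.

A query at $x$ returns a fresh sample in $[0,1]$ with mean $F(x)$. Our lower bounds use Bernoulli samples. For $s\in\{1,2\}$, let $N_s(d,L,\tau)$ be the least budget with which some algorithm returns a $\tau$-approximate local optimum with probability at least $1/2$, for every $F\in\mathcal F_s(d,L)$ and every such oracle. The algorithm may know $s,d,L,\tau$. The quantity $N_s$ is nondecreasing in $L$, and also in $d$, since a function may ignore variables.

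The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 CONSTRUCTION AND ANALYSIS OF THE HARD FUNCTIONS

### 3.1 PREVIOUS WORK

In one dimension, the standard hard instance hides a bump of height about $\tau$ and width about $\tau/L$ in a flat function, as in the bandit lower bound of Kleinberg [2004]. Locating it takes order $L\tau^{-3}$ samples. We want to force nearly $1/\tau$ such searches in succession.

Hidden paths have been used in local search since Aldous [1983]. Continuous versions give lower bounds for stationary points in fixed dimension [Vavasis, 1993, Hubáček and Yogev, 2020, Bubeck and Mikulincer, 2020, Sun and Bao, 2027]. In high dimension, the chains of Carmon et al. [2020] can be combined with noise so that every stage is expensive [Arjevani et al., 2023, Xia and Yuan, 2026]. These results concern other solution concepts and do not impose unimodality.

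The closest construction is that of Babichenko and Rubinstein [2020], for mixed equilibria of potential games. From them, and from Hubáček and Yogev [2020], we take the idea of a layer beside the path that leads back to its start. Our coupling of two variables by a distance penalty also resembles their imitation gadget.

Here three further requirements must hold together. The function must be unimodal on every line, each stage must use only about $\tau$ of its range, and the stages must cost a full noisy line search on average.

### 3.2 CONSTRUCTION

Fix integers $D_0\ge D_1\ge D_2\ge2$, a positive multiple $m$ of 3, and widths $0<4w\le r\le1/8$. Put $d=D_0+D_1+D_2+2$. Split the coordinates of $x\in[0,1]^{d-2}$ into blocks $I_0,I_1,I_2$ of sizes $D_0,D_1,D_2$, and write $I_j=I_{j\bmod3}$.

The hidden parameters are *anchors* $a_j\in[0,1]^{I_j}$ for $j=0,\dots,m+1$. We require them to be *separated*: any two anchors in the same block differ by at least $2r$ in at least two coordinates.

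Fix an even $C^\infty$ function $\chi$ that is nonincreasing on $[0,\infty)$, equals 1 on $[-\frac12,\frac12]$, and vanishes outside $(-1,1)$. Define

$$\beta_j=\prod_{i\in I_j}\chi\Big(\frac{x_i-a_{j,i}}r\Big),\qquad \gamma_j=\prod_{i\in I_j}\chi\Big(\frac{x_i-a_{j,i}}{r/2}\Big),\qquad \eta_j=\sum_{i\in I_j}\chi\Big(\frac{x_i-a_{j,i}}w\Big).$$

All three are set to zero for $j\notin\{0,\dots,m+1\}$.

Put $\pi_k=\beta_k\beta_{k+1}$, and call $\{\pi_k>0\}$ *plateau $k$*. On it, two blocks are near their anchors and the third is free. Moving the free block to $a_{k+2}$ leads to the next plateau, and moving it to $a_{k-1}$ leads to the previous one. With sums over $k=0,\dots,m$, let

$$\begin{aligned}
T&=\sum_k\pi_k(1-\beta_{k+2})=\sum_k\pi_k(1-\beta_{k-1}),\\
W&=\sum_k\pi_k(1-\beta_{k+2})\,h_k,\qquad h_k=3dk+\eta_k+\eta_{k+1}+\gamma_k\gamma_{k+1}\eta_{k+2},\\
V&=\sum_k\pi_k(1-\beta_{k-1})\big[3d(m-k)+\eta_k+\eta_{k+1}+\gamma_k\gamma_{k+1}\eta_{k-1}\big],\\
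U&=\eta_0+\eta_1.
\end{aligned}$$

The function $T$ is a smooth indicator of the union of the plateaus. The function $W$ climbs along the chain, with the narrow bumps in $\eta_{k+2}$ supplying the improving moves. The function $V$ is $W$ for the reversed sequence of anchors, so it leads backward. Finally, $U$ leads from anywhere to plateau 0.

We cannot use $W$ alone, because it is flat away from the plateaus and so has many local optima. Adding $U$ would put two peaks on some lines. Instead, a further variable $t\in[0,100]$ selects which of $U,V,W$ is active. Fix nonnegative $C^\infty$ functions of $t$ with these properties:

- $g_1=0$ on $[0,3]$, $g_1'=3/2$ on $[4,100]$, and $0\le g_1'\le3/2$ throughout.
- $g_2=1+2t$ on $[0,5]$, $g_2=0$ on $[98,100]$, and $-1/4\le g_2'\le2$ throughout.
- $\omega_U=1$ on $[0,1]$, and $\omega_U=0$ on $[2,100]$.
- $\omega_V=1$ on $[3,5]$, and $\omega_V=0$ outside $(2,6)$.
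- $\omega_W=1$ on $[99,100]$, and $\omega_W=0$ on $[0,98]$.

Let $H=C_0md$, where $C_0\ge4$ is a large absolute constant, and set

$$\Phi(x,t)=H\big[-t+g_1(t)T+g_2(t)\pi_0\big]+\omega_U(t)U+\omega_V(t)V+\omega_W(t)W.$$

Appendix A shows that $0\le\pi_0\le T\le1$ and $0\le U,V,W\le4md$. Hence $|\partial_t^2\Phi|\le KH$ for an absolute constant $K\ge1$ that does not depend on $C_0$.

Above the plateaus, $\Phi$ has a valley in $t$. We restore unimodality by writing $t$ as a sum of two coupled variables $u,v\in[0,50]$:

$$G(x,u,v)=\Phi(x,u+v)-KH(u-v)^2.$$

### 3.3 LANDSCAPE ANALYSIS

A sum of unimodal functions is usually not unimodal. In our construction, terms that are active together always agree on where to peak.

**Lemma 1.** *On every line, the functions $T,W,\pi_m$ have a common peak. The same holds for $T,V,\pi_0$, and for $U,\pi_0$.*

Each term also offers an improving move in the region where we need one.

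**Lemma 2.** *At every point $x$:*

1. *$\operatorname{gain}(\pi_0,x)\ge\pi_0(1-\pi_0)/d$ and $\operatorname{gain}(T,x)\ge T(1-T)/(3d)$.*
2. *If $\pi_0<1$, then $\operatorname{gain}(U,x)\ge1$.*
3. *If $T\ge1/2$ and $\pi_m<1/4$, then $\operatorname{gain}(W,x)\ge1/4$.*
4. *If $T\ge1/2$ and $\pi_0<1/4$, then $\operatorname{gain}(V,x)\ge1/4$.*

Together, these lemmas confine all approximate local optima to the last plateau.

**Theorem 1.** *For a sufficiently large absolute constant $C_0$ and any separated anchors, $G$ is unimodal, and each of its $1/5$-approximate local optima has $\pi_m(x)>0$. Moreover, $G$ is $C^\infty$, $|G|\le Cmd$, and its partial derivatives of order $s\in\{1,2\}$ are at most $C(md\,r^{-s}+w^{-s})$ in absolute value.*

Informally, a point off the plateaus is pushed down to $t=0$, where $U$ sends it to plateau 0. There the term $g_2\pi_0$ lifts it to $t=100$, and $W$ carries it along the chain. A point balanced in the valley may be unable to improve $u$ or $v$, but then $V$ leads it back to plateau 0, where the valley disappears. The proofs are in Appendix A.

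## 4 SAMPLE COMPLEXITY VIA RANDOM ANCHORS

We now draw the anchors at random and multiply $G$ by $5\tau$.

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. Take parameters as in Section 3.2, let $s\in\{1,2\}$, and put $\rho=\tau md$. Suppose that*

$$\rho\le c,\qquad d^s\big(\rho r^{-s}+\tau w^{-s}\big)\le cL,\qquad md\,(4r)^{D_2-1}\le\tfrac12.\tag{1}$$

*Then*

$$N_s(d,L,\tau)\ \ge\ \frac{c\,m}{d^2\tau^2w+\rho^2(2r)^{D_0}+m^2\rho^2(2r)^{D_1+D_2}}.\tag{2}$$

The three terms in the denominator correspond to three strategies. An algorithm can look for the narrow bumps, search the free block directly for the next plateau, or sample the whole cube in the hope of landing on a later plateau. Balancing them gives our main result.

**Theorem 2.** *For every $d\ge9$ there are $c_d,\tau_d>0$ such that, for all $L\ge1$ and $\tau\le\tau_d$,*

$$N_1(d,L,\tau)\ge c_d\,\tau^{-4+\frac8{d+3}},\qquad N_2(d,L,\tau)\ge c_d\,\tau^{-\frac72+\frac{14}{d+9}}.$$

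In terms of the budget, the Lipschitz bound says that the error is at least of order $B^{-\frac14-\frac1{2(d+1)}}$. Already for $d=9$ this is $B^{-3/10}$, which rules out the one-dimensional rate.

The loss in the exponent arises because thin plateaus cannot be high without violating the derivative bound. In logarithmic dimension, plateaus of constant width are already hard to find, and the loss disappears.

**Theorem 3.** *There are absolute constants $c,\tau_0>0$ such that, if $\tau\le\tau_0$, $1\le L\le1/\tau$ and $d\ge6\log_2(1/\tau)+5$, then*

$$N_1(d,L,\tau)\ge\frac{c\,L}{\tau^4\log^5(1/\tau)},\qquad N_2(d,L,\tau)\ge\frac{c\,\sqrt L}{\tau^{7/2}\log^6(1/\tau)}.$$

A large Lipschitz constant also removes the loss, even in fixed dimension.

**Theorem 4.** *For every integer $p\ge1$ there are $c_p,\tau_p>0$ such that, if $d\ge8p+4$, $\tau\le\tau_p$ and $L\ge\tau^{-1/p}$, then $N_1(d,L,\tau)\ge c_pL\tau^{-4}$.*

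For comparison we record some routine upper bounds. For $s=1$, the first is the rate of Cutkosky et al. [2023, Theorem 5]. The others add a warm start and are not optimized.

**Proposition 1.** *For $L\ge1$, we have $N_s(d,L,\tau)=\tilde O\big(d(L/\tau)^{1/s}\tau^{-3}\big)$. For fixed $d$,*

$$N_1(d,1,\tau)=\tilde O\big(\tau^{-4+\frac4{d+3}}\big),\qquad N_2(d,1,\tau)=\tilde O\big(\tau^{-\frac72+\frac7{d+6}}\big).$$

Thus Theorem 3 is tight up to logarithms when $d$ is polylogarithmic in $1/\tau$, and Theorem 4 is tight up to logarithms when $d$ is fixed. In Theorem 2, a correction of order $1/d$ to the exponent is unavoidable.

## 5 CONCLUSION

The step from $B^{-1/3}$ to $B^{-1/4}$ in unimodal coordinate ascent reflects the difficulty of the problem. In fixed dimension, a method that treats all coordinates jointly can improve the exponent by at most $O(1/d)$. In the regimes where Theorems 3 and 4 are tight, it can save only logarithmic factors.

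We have not determined the exact exponent for fixed $d$ and $L$, or whether the factor $d$ in the upper bound is needed. Our construction needs at least eight coordinates. It also uses flat stretches, which Definition 1 permits, so it does not address classes with a growth condition on every line.

## A PROOFS FOR SECTION 3

Say that $x$ is *locked on $j$* if $|x_i-a_{j,i}|<w$ for all $i\in I_j$. We use three elementary facts.

**(P1)** If $x$ is locked on $j$, then $\gamma_j=1$. If $\gamma_j>0$, then $\beta_j=1$. If $x$ is not locked on $j$, then setting some coordinate $x_i$, $i\in I_j$, to $a_{j,i}$ raises $\eta_j$ by 1.

**(P2)** On any line, at most one $\beta_j$ from each block is not identically zero. Otherwise two anchors would be less than $2r$ apart in all but at most one coordinate.

**(P3)** If $\pi_k(x)>0$ and $\pi_l(x)>0$, then $|k-l|\le1$. Indeed, the pairs $\{k,k+1\}$ and $\{l,l+1\}$ each occupy two of the three blocks. They share a block, so by (P2) they share an index.

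If $k$ is the least index with $\pi_k(x)>0$, then $\beta_{k+3}=0$, and (P3) gives

$$T=\beta_{k+1}\big[1-(1-\beta_k)(1-\beta_{k+2})\big].\tag{3}$$

Hence $0\le\pi_0\le T\le1$. Since $0\le\eta_j\le d$, we also have

$$3dk\le h_k\le3d(k+1).\tag{4}$$

It follows that $0\le U,V,W\le3d(m+1)\le4md$.

### A.1 PROOF OF LEMMA 1

Fix a line in direction $i$. If $i\in I_j$, then $\beta_j,\gamma_j,\eta_j$ all peak at $a_{j,i}$. So does any function that is nondecreasing in each of these three quantities. We show that $T,W,\pi_m$ are either all constant on the line, or all of this form for a single $j$, which we call the *index* of the line.

*Case (a): $\gamma_k\gamma_{k+1}>0$ for some $k$ with $i\in I_{k+2}$.* This product is constant on the line, and $\beta_k=\beta_{k+1}=1$ by (P1). By (P3), only the terms $k-1,k,k+1$ can contribute to $W$. Term $k-1$ contains the factor $1-\beta_{k+1}=0$. Also $\beta_{k+3}=0$ by (P2).

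If $k=m$, all three functions are constant. Otherwise, with $j=k+2$,

$$T=1,\qquad W=(1-\beta_j)h_k+\beta_jh_{k+1}.\tag{5}$$

Along the line, $h_k$ and $h_{k+1}$ vary only through $\gamma_j,\eta_j$, and are nondecreasing in both. By (4), $W$ is nondecreasing in $\beta_j$ as well. Finally, $\pi_m$ equals $\beta_j$ if $k=m-1$, and equals 0 if $k<m-1$.

*Case (b): there is no such $k$.* Now $\pi_kh_k$ is constant on the line whenever $i\in I_{k+2}$. If every $\beta_j$ with $i\in I_j$ vanishes on the line, all three functions are constant. Otherwise (P2) gives a unique such $j$ with $\beta_j\not\equiv0$. Collecting the terms that contain $\beta_j$ yields

$$W=\text{const}+\beta_j\Big[\beta_{j+1}(1-\beta_{j+2})h_j+\beta_{j-1}\big((1-\beta_{j+1})h_{j-1}-\beta_{j-2}h_{j-2}\big)\Big].\tag{6}$$

Any $h_l$ with $l\notin\{0,\dots,m\}$ has coefficient zero here and is omitted.

At most one of $\beta_{j-2},\beta_{j+1}$ is positive, and $h_{j-1}\ge h_{j-2}$ by (4). So the bracket is nonnegative. It varies only through $h_j$ and $h_{j-1}$, which have nonnegative coefficients and are nondecreasing in $\gamma_j,\eta_j$. This proves the claim for $W$. Replacing each $h_l$ by 1 proves it for $T$. The function $\pi_m$ is either constant or a nonnegative constant times $\beta_j$.

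This argument does not use the order of the block sizes. The reversal $j\mapsto m+1-j$ preserves $T$ and turns $W,\pi_m$ into $V,\pi_0$, which gives the second assertion. For the third, $U$ and $\pi_0$ both peak at $a_{j,i}$ when $i\in I_j$ with $j\in\{0,1\}$, and both are constant when $i\in I_2$. $\square$

### A.2 PROOF OF LEMMA 2

*Part 1.* Let $P$ be $\pi_0$ or some $\beta_j$, and suppose $P>0$. It is a product of at most $d$ factors in distinct coordinates. If $z$ is the smallest factor, then $1-P\le d(1-z)$. Moving that coordinate to its anchor value raises $P$ by

$$P/z-P\ge P(1-z)\ge P(1-P)/d.$$

This proves the bound for $\pi_0$.

For $T>0$, write (3) as $T=be$, with $b=\beta_{k+1}$ and $e=1-(1-\beta_k)(1-\beta_{k+2})$. Consider separately the move above for each of $\beta_k,\beta_{k+1},\beta_{k+2}$ that is positive. After any one of these moves, $k$ is still the least index with $\pi_k>0$, so (3) still applies. The resulting increases of $T$ sum to at least

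$$\frac{eb(1-b)+b(1-e)(\beta_k+\beta_{k+2})}{d}\ \ge\ \frac{be(2-b-e)}d\ \ge\ \frac{T(1-T)}d.$$

One of the moves achieves a third of this.

*Part 2.* If $\pi_0<1$, then $x$ is not locked on both 0 and 1. Apply (P1).

*Part 3.* At most two terms of $T$ are nonzero, so $\pi_k(1-\beta_{k+2})\ge1/4$ for some $k$. We have $k<m$ because $\pi_m<1/4$.

Let $j$ be the first of $k+1,\ k,\ k+2$ on which $x$ is not locked. It exists because $\beta_{k+2}<1$. Take the coordinate $i\in I_j$ given by (P1). We claim that the line through $x$ in direction $i$ has index $j$.

- If $j=k+1$, case (b) gives index $k+1$. In case (a), (P2) forces the positive product to be $\gamma_{k-1}\gamma_k$, which gives the same index.
- If $j=k$, case (a) would force $\gamma_{k+1}\gamma_{k+2}>0$, contradicting $\beta_{k+2}<1$. So case (b) applies, with index $k$.
- If $j=k+2$, then $\gamma_k=\gamma_{k+1}=1$, and case (a) gives index $k+2$.

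Set $x_i=a_{j,i}$. This raises $\eta_j$ by 1 and does not lower $\beta_j$ or $\gamma_j$. In (5) or (6), account for the change in $\eta_j$ first. It raises $h_k$ by 1, and $h_k$ has coefficient $\pi_k(1-\beta_{k+2})\ge1/4$. All other contributions are nonnegative by the monotonicity shown in A.1.

*Part 4* follows from Part 3 by reversal. $\square$

### A.3 PROOF OF THEOREM 1

**Unimodality.** We have $\partial_u^2G,\partial_v^2G\le KH-2KH<0$, so $G$ is concave in $u$ and in $v$. For fixed $t=u+v$, the function $G$ is a constant plus a nonnegative combination of

- $U,\pi_0$ if $t\le2$;
- $T,V,\pi_0$ if $2\le t\le98$;
- $T,W$ if $t\ge98$.

By Lemma 1, the terms have a common peak on each line in $x$, so $G$ is unimodal. Moving to that peak maximizes all the terms along the line at once. Therefore the gain of $G$ is at least the gain of any one term times its coefficient.

**Local optima.** Let $(x,u,v)$ be a $1/5$-approximate local optimum. By the last observation and Lemma 2(1), both $g_1T(1-T)$ and $g_2\pi_0(1-\pi_0)$ are at most $1/C_0$. For large $C_0$, this gives

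$$g_1(t)\ge1\ \Rightarrow\ T\notin(0.01,0.99),\qquad g_2(t)\ge1\ \Rightarrow\ \pi_0\notin(0.01,0.99).\tag{7}$$

Suppose that $t\le99$ and $\partial_t\Phi\ge H/100$. The smaller of $u,v$ is at most $49.5$, so we may increase it by $z=1/(300K)$. This increases $(u-v)^2$ by at most $z^2$. Hence $G$ rises by at least

$$\frac{Hz}{100}-\frac32KHz^2=\frac{H}{60000K},$$

which exceeds $1/5$ for large $C_0$, a contradiction. Decreasing the larger variable similarly rules out $\partial_t\Phi\le-H/100$ when $t\ge1$.

Put $\psi=-1+g_1'(t)T+g_2'(t)\pi_0$. Since $U,V,W\le4H/C_0$, we have $|\partial_t\Phi/H-\psi|\le0.01$ for large $C_0$. Thus

$$t\le99\ \Rightarrow\ \psi\le0.02,\qquad t\ge1\ \Rightarrow\ \psi\ge-0.02.\tag{8}$$

Suppose first that $t\le5$, so that $g_2\ge1$ and $g_2'=2$. If $\pi_0\ge0.99$, then $\psi\ge0.98$, contradicting (8). So $\pi_0\le0.01$ by (7). Each of the following ranges now gives a contradiction.

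- If $t\le1$, then $\omega_U=1$, and Lemma 2(2) gives a gain of at least 1.
- If $1\le t\le3$, then $\psi\le-0.98$, contrary to (8).
- If $3\le t\le5$, then (8) gives $\frac32T\ge0.96$, so $T\ge1/2$. Here $\omega_V=1$, and Lemma 2(4) gives a gain of at least $1/4$.

Hence $t>5$, where $g_1\ge1$ and $g_1'=3/2$. If $T\le0.01$, then also $\pi_0\le0.01$, and $\psi<-0.9$ contradicts (8). So $T\ge0.99$ by (7), and

$$\psi\ge-1+1.485-0.25>0.02.$$

By (8), $t>99$, and so $\omega_W=1$. Lemma 2(3) now forces $\pi_m\ge1/4$.

**Size and derivatives.** The bound $|G|\le Cmd$ follows from the bounds on $T,U,V,W$. Wherever $\pi_k$ vanishes, so do all its derivatives. By (P3), at most two terms of each sum therefore contribute to a derivative at any point.

Partial derivatives of order $s$ are $O(r^{-s})$ for $\beta_j,\gamma_j$, and $O(w^{-s})$ for $\eta_j$. Each summand is affine in the $\eta$'s. In the product rule, a term in which no $\eta$ is differentiated is thus $O(md\,r^{-s})$. Every other term is $O(w^{-s})$, because $w\le r\le1$. $\square$

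## B PROOFS FOR SECTION 4

### B.1 PROOF OF LEMMA 3

**The instance.** Draw $a_0,a_1,\dots$ in order, each uniformly among the points separated from the earlier anchors of its block. An earlier anchor excludes volume at most $d(4r)^{D_2-1}$. By (1), each $a_j$ therefore has density at most 2 given $a_{<j}$. In particular, for any fixed $x$ and any $l\ge j$,

$$\Pr[\beta_j(x)>0\mid a_{<j}]\le2(2r)^{|I_j|},\qquad \Pr[\pi_l(x)>0\mid a_{<j}]\le4(2r)^{D_1+D_2}\le\tfrac1{64}.\tag{9}$$

On $[0,1]^d$, define

$$F(x,y,y')=\tfrac12+5\tau\,G(x,50y,50y').$$

By Theorem 1 and (1), for small $c$, the function $F$ is unimodal, takes values in $[\frac14,\frac34]$, and has partial derivatives of order $s$ bounded by $L/d^s$. Hence $F\in\mathcal F_s(d,L)$. Every $\tau$-approximate local optimum of $F$ has $\pi_m>0$.

Consider an algorithm whose budget $B$ is at most the right side of (2). We show that, with Bernoulli samples, its success probability averaged over the anchors is at most $1/4$. By conditioning on its random seed, we may assume it is deterministic.

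**Deleting the end of the chain.** Fix $j\in\{3,6,\dots,m\}$, so that $|I_j|=D_0$. Define $G_j$ and $F_j$ by the formulas for $G$ and $F$, with $\beta_l,\gamma_l,\eta_l$ replaced by zero for all $l\ge j$. These functions depend only on $a_{<j}$. The same size bounds give $F_j\in[\frac14,\frac34]$.

Suppose that $\pi_l(x)=0$ for all $l\ge j-1$. Then $\pi_{j-2}\beta_j=\beta_{j-2}\pi_{j-1}=0$ as well. The deletion therefore leaves $T,U,V,\pi_0$ unchanged at $x$. It changes $W$ by $\pi_{j-2}\gamma_{j-2}\gamma_{j-1}\eta_j\le\beta_{j-1}\eta_j$. Consequently, at every point,

$$|G-G_j|\le\beta_{j-1}\eta_j+Cmd\cdot\mathbf 1\{\pi_l>0\text{ for some }l\ge j-1\}.$$

Cauchy–Schwarz and the density bound give

$$\mathbb E[\eta_j^2\mid a_{<j}]\le d\sum_{i\in I_j}\Pr\big[|x_i-a_{j,i}|<w\mid a_{<j}\big]\le4d^2w.$$

Combining these bounds with (9), at every fixed point we obtain

$$\mathbb E\big[(F-F_j)^2\mid a_{<j}\big]\le C\,\mathbf 1\{\beta_{j-1}>0\}\big(d^2\tau^2w+\rho^2(2r)^{D_0}\big)+Cm\rho^2(2r)^{D_1+D_2}.\tag{10}$$

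**The cost of one stage.** Say that a query is *charged to $j$* if it has $\beta_{j-1}>0$. Put $J=6B/m$. Let $\mathcal E_j$ be the event that at most $J$ queries are charged to $j$ and the output has $\pi_m>0$.

To bound its probability, abort the algorithm just before the number of queries charged to $j$ would exceed $J$. This rule depends on the anchors only through $a_{j-1}$. Let $P$ be the joint law of the anchors and this truncated run when samples come from $F$. Let $P_j$ be the corresponding law when samples come from $F_j$.

Under $P_j$, the run is independent of $a_{\ge j}$ given $a_{<j}$. So (9) gives $P_j(\mathcal E_j)\le1/64$, and (10) applies to each query. For Bernoulli means $q,q'\in[\frac14,\frac34]$, the relative entropy is at most $6(q-q')^2$. The chain rule gives

$$\mathrm{KL}(P_j\,\|\,P)\le CJ\big(d^2\tau^2w+\rho^2(2r)^{D_0}\big)+CBm\rho^2(2r)^{D_1+D_2}\le\tfrac1{50},$$

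where the last step uses the bound on $B$ with $c$ small. By Pinsker's inequality,

$$P(\mathcal E_j)\le\tfrac1{64}+\tfrac1{10}<\tfrac18.$$

**Adding the stages.** The indices $j-1$ all belong to the same block. By (P2), each query is charged to at most one $j$. Fewer than $m/6$ of the $m/3$ values of $j$ can therefore receive more than $J$ charges. Whenever the algorithm succeeds, at least $m/6$ of the events $\mathcal E_j$ occur. Hence

$$\Pr[\text{success}]\le\frac6m\cdot\frac m3\cdot\frac18=\frac14.\qquad\square$$

### B.2 PROOF OF THEOREM 2

It suffices to take $L=1$. Put

$$\mu=2+\frac1s,\qquad\kappa=\frac{d+6s-3}{2\mu+2}.$$

Thus $\kappa=(d+3)/8\ge3/2$ for $s=1$, and $\kappa=(d+9)/7\ge18/7$ for $s=2$. In both cases $\kappa>s$. Choose

$$D_0=\lceil\mu\kappa\rceil-2s,\qquad E=d-2-D_0,\qquad D_1=\lceil E/2\rceil,\qquad D_2=\lfloor E/2\rfloor.$$

Then

$$D_0+2s\ge\mu\kappa,\qquad E+4s>(\mu+2)\kappa.\tag{11}$$

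We check three properties of these sizes.

- The lower bounds on $\kappa$ and (11) give $E>3$, so $D_2\ge2$.
- Since $(\mu-2)\kappa>1$, we have $3D_0\ge3\mu\kappa-6s\ge d-2$. So $E\le2D_0$, and $D_1\le D_0$.
- We have $D_2\ge\kappa+1-s$. For $\kappa\le s+1$ this follows from $D_2\ge2$. Otherwise $\mu\kappa\ge2s+3$, and (11) gives $D_2\ge(E-1)/2\ge\kappa+1-s$.

For a constant $A$ that is large in terms of $d$, take

$$r=\tau^{1/\kappa},\qquad w=A\tau^{1/s},\qquad m=3\Big\lfloor\frac{r^s}{A\tau}\Big\rfloor.$$

Because $\kappa>s$, we have $m\ge3$ and $4w\le r\le1/8$ for small $\tau$. Since $\rho\le3dr^s/A$ and $\tau w^{-s}=A^{-s}$, the first two conditions in (1) hold. The third holds because

$$md(4r)^{D_2-1}\le3d\,4^dA^{-1}r^{s-\kappa+D_2-1}\le3d\,4^d/A.$$

Up to factors depending on $d$, the terms in the denominator of (2) are at most

$$\tau^\mu,\qquad r^{2s+D_0},\qquad\tau^{-2}r^{4s+E}.$$

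By (11), each is at most $\tau^\mu$. Lemma 3 now gives a lower bound of order $m\tau^{-\mu}$, that is, of order $\tau^{-\mu-1+s/\kappa}$. Substituting $s=1,2$ gives the two claims. $\square$

### B.3 PROOF OF THEOREM 3

Let $D_0=D_1=D_2=D=\lceil2\log_2(1/\tau)\rceil$. By monotonicity, we may assume $d=3D+2$. For a large absolute constant $A$, take

$$r=\tfrac18,\qquad w=Ad(\tau/L)^{1/s},\qquad m=3\Big\lfloor\frac1{A\tau d^{s+1}}\Big\rfloor.$$

For small $\tau$, we have $m\ge3$ and $4w\le r$. The conditions in (1) follow from $L\ge1$ and the bounds

$$\rho\le\frac3{Ad^s},\qquad d^s\tau w^{-s}=\frac L{A^s},\qquad(4r)^{D-1}\le2\tau^2.$$

Since $L\le1/\tau$, we have $w\ge\tau^2$. Also $(2r)^D\le\tau^4$ and $m\le1/\tau$. So the first term in the denominator of (2) is the largest, and

$$N_s(d,L,\tau)\ge\frac{cm}{d^2\tau^2w}\ge\frac{c\,(L/\tau)^{1/s}}{\tau^3d^{s+4}}.$$

The claim follows because $d=O(\log(1/\tau))$. $\square$

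### B.4 PROOF OF THEOREM 4

We may assume $d=8p+4$. Let $D_0=3p+1$, and split $5p+1$ as evenly as possible into $D_1\ge D_2$. Then $D_0\ge D_1$ and $D_2\ge p+1$. For $A$ large in terms of $p$, take

$$r=1/L,\qquad w=A\tau/L,\qquad m=3\lfloor1/(A\tau)\rfloor.$$

For small $\tau$, we have $m\ge3$ and $4w\le r\le1/8$. The conditions in (1) hold with $s=1$, because $\rho\le3d/A$, $\tau/w=L/A$ and $r^{D_2-1}\le L^{-p}\le\tau$.

Moreover, $r^{D_0}\le\tau^3/L$ and $r^{D_1+D_2}\le\tau^5/L$. All three terms in the denominator of (2) are therefore $O_p(\tau^3/L)$. This gives $N_1(d,L,\tau)\ge c_pL\tau^{-4}$. $\square$

### B.5 PROOF OF PROPOSITION 1

On any line, a grid of spacing $c(\tau/L)^{1/s}$ that includes the endpoints contains a point whose value is within $\tau/4$ of the maximum. For $s=2$, this uses the vanishing of the derivative at an interior maximum.

Estimate $F$ to accuracy $\tau/8$ at the current point and on these grids along all $d$ lines through it. If some estimate exceeds that of the current point by more than $\tau/2$, move there and repeat. Otherwise stop.

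By Hoeffding's inequality and a union bound, $\tilde O(\tau^{-2})$ samples per point make all estimates accurate with high probability. Each move then gains at least $\tau/4$, so there are $O(1/\tau)$ rounds. The final point has gain at most $\tau$. This proves the first bound.

Now fix $d$ and let $L=1$. Searching a grid of spacing $c_d\Delta^{1/s}$ on the whole cube, including its faces, finds a point within $\Delta$ of the global maximum using $\tilde O(\Delta^{-2-d/s})$ samples. If $\Delta\ge\tau$, ascent from that point takes $O(\Delta/\tau)$ rounds and $\tilde O(\Delta\tau^{-3-1/s})$ samples. Choose $\Delta=\tau^{4/(d+3)}$ for $s=1$, and $\Delta=\tau^{7/(d+6)}$ for $s=2$. $\square$
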